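# Nonparametric Estimation of Conditional Distributions Generated by Smooth Random Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the conditional distribution function (CDF) of a scalar response $Y=m(X)$. The function $m$ is random, independent of $X$, and has an arbitrary law on a Hölder ball of order $s>1$. The regressor has a density bounded above and away from zero on $[0,1]^d$. We show that the minimax mean integrated squared error (MISE), averaged over $X$, is of order $n^{-\gamma}$, where

$$\gamma=\min\left\{\frac{2s}{2s+d},\ \frac sd,\ \frac{sd+2s-d}{2sd+s-d}\right\},$$

except that a factor $\log n$ is left open when $d=2s$. Every method which fits the indicators $1(Y\le y)$ separately for each $y$ misses this rate by a power of $n$. So does every smoothed local polynomial estimator with one pair of nonrandom bandwidths. At a fixed $x$ the minimax rate is $n^{-2s/(2s+1)}$ for $d=1$ and $n^{-1/d}$ for $d\ge2$. It is attained by a telescoping sum of smoothed local polynomial estimators.

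## 1 Introduction

Hansen (2004) argued that estimating a CDF by regression of the indicator $1(Y\le y)$ on $X$ is inefficient, and that the indicator should first be smoothed. In his expansion of the MISE, smoothing lowers the variance by a second-order term and leaves the rate of convergence unchanged. He left the case of several regressors open. Related estimators were studied by Yu and Jones (1998), Hall, Wolff and Yao (1999), and Li and Racine (2008).

Recent minimax theory also gives smoothing no role in the rate. Pic, Dombry, Naveau and Taillardat (2023) and Kunkel, Trabs and Gneiting (2026) assume that $x\mapsto F(\cdot\mid x)$ is Hölder of order $\alpha$ as a map into $L^2$. They obtain the regression rate $n^{-2\alpha/(2\alpha+d)}$ of Stone (1982).

This paper shows that the conclusion changes when smoothness is placed on the mechanism which generates the data. We consider the nonseparable model $Y=m(X,U)$, with $U$ independent of $X$, as in Hoderlein and Mammen (2007). Each response function $m(\cdot,u)$ is smooth, but the heterogeneity $U$ is unrestricted. Subject to boundedness, this covers location-scale models, quantile regression, random coefficients and mixtures of regressions. It also covers the design $Y=X+e$ of Hansen's simulations. The map $x\mapsto F(\cdot\mid x)$ is in general Hölder only of order $1/2$, so the theory just cited gives the rate $n^{-1/(d+1)}$.

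We find the minimax rate in this model, up to a logarithm in one borderline case, and show that no unsmoothed estimator attains it. The inefficiency is a power of the sample size. The rate has three regimes. One is the regression rate and one is the rate for noiseless data. The third is caused by response functions which cross one another, and appears to be new.

The closest work concerns generative models fitted by minimizing a score, as proposed by Shen and Meinshausen (2025). Huang, Xu and Zhu (2026) take $m$ jointly Hölder of order $s$ in $x$ and a finite-dimensional $u$. They bound the risk by $n^{-s/(2s+d+\dim U)}$, up to logarithms. Our exponent is larger and needs no condition in $u$. Chen, Guo and Shen (2026) impose compositional smoothness on $m$, and Chai, Fan and Gu (2026) impose it on the conditional quantile function.

The formal setting is as follows. Fix $s>1$ and $L>0$. Let $q=\lceil s\rceil-1$ and $\mathcal X=[0,1]^d$, and let $|x|$ be the maximum norm. The Hölder ball $\mathcal M=\mathcal M(s,L)$ consists of the functions on $\mathcal X$ with

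$$|\partial^\alpha m|\le L\quad(|\alpha|\le q),\qquad |\partial^\alpha m(x)-\partial^\alpha m(x')|\le L|x-x'|^{s-q}\quad(|\alpha|=q),$$

where $|\alpha|$ is the order of the derivative.

**Assumption 1** *The pairs $(X_i,m_i)$, $i\le n$, are iid, and $X_i$ is independent of $m_i$. The law $\pi$ of $m_i$ is any Borel probability on $\mathcal M$, with the uniform metric. The regressor $X_i$ has a density $g$ on $\mathcal X$ with $0<g_0\le g\le g_1<\infty$. We observe only $X_i$ and $Y_i=m_i(X_i)$.*

This assumption is in force throughout. The CDF is $F_\pi(y\mid x)=\pi\{m:m(x)\le y\}$. The MISE at $x$ and its average are

$$R_x(\hat F,\pi)=E\int_{-\infty}^\infty\big(\hat F(y\mid x)-F_\pi(y\mid x)\big)^2dy,\qquad R(\hat F,\pi)=\int_{\mathcal X}R_x(\hat F,\pi)g(x)\,dx.$$

Define

$$\gamma_1=\frac{2s}{2s+d},\qquad\gamma_2=\frac sd,\qquad\gamma_3=\frac{sd+2s-d}{2sd+s-d},\qquad\gamma=\min(\gamma_1,\gamma_2,\gamma_3).$$

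We write $a\lesssim b$ if $a\le Cb$ for all large $n$, where $C$ depends only on fixed quantities such as $s,d,L,g_0,g_1$. We write $a\asymp b$ if also $b\lesssim a$.

Sections 2 and 3 treat unsmoothed and smoothed estimators. The main theorem is in Section 4, and Section 5 removes the need to know $s$ and $L$. Section 6 lists open questions. All proofs are in the Appendix.

## 2 Unsmoothed Estimators

Call $\hat F$ *unsmoothed* if, for each $y$, the function $\hat F(y\mid\cdot)$ depends on the sample only through the pairs $(X_i,1(Y_i\le y))$. The rule may be nonlinear and may vary with $y$. Examples are the Nadaraya-Watson and local linear estimators, and the constrained least squares fits of Madrid Padilla, Madrid Padilla and Chatterjee (2025). Any binary regression method qualifies, provided that its tuning at $y$ uses only these pairs.

**Theorem 1** *(a) Every unsmoothed estimator satisfies $\sup_\pi R(\hat F,\pi)\gtrsim n^{-\min(\gamma_4,\gamma_5)}$, where*

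$$\gamma_4=\frac{sd+s-d+1}{2sd+s-d+1},\qquad\gamma_5=\frac{s}{s+d-1}.$$

*For all $s>1$ and $d\ge1$, $\min(\gamma_4,\gamma_5)<\gamma$.*

*(b) Let $d=1$ and $r\ge1$. Consider the models $Y=X+e$ in which $e\in[-2,2]$ is independent of $X$, and its distribution function lies in a fixed, sufficiently large Hölder ball of order $r$. Over these models, every unsmoothed estimator has $\sup R\gtrsim n^{-2r/(2r+1)}$.*

The models in (b) satisfy Assumption 1 for every $s$, with $L=3$. Theorem 3 below, applied with any $s>r$, therefore gives a faster rate. Thus the inefficiency is present even when the error distribution has many derivatives.

## 3 Smoothed Estimators

### 3.1 One Pair of Bandwidths

Hansen's estimators use a bandwidth $h$ for the response and a bandwidth $b$ for the regressor. When these are nonrandom, the estimators have the form

$$\hat F(y\mid x)=\sum_{i=1}^nw_iG(y-Y_i),\tag{1}$$

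where the real weights $w_i$ and the function $G$ depend only on $n$, $x$ and $X_1,\dots,X_n$. We require that $G(-\infty)=0$, $G(\infty)=1$, and that the total variation of $G$ be at most a fixed constant. Higher-order kernels are allowed.

**Theorem 2** *Every estimator of the form (1) has $\sup_\pi R\gtrsim n^{-1/(d+1)}$, and $\sup_\pi R_x\gtrsim n^{-1/(d+1)}$ for each $x\in\mathcal X$.*

This is a worst-case bound. It does not conflict with Hansen's expansion, which concerns one fixed smooth $F$.

### 3.2 Many Pairs of Bandwidths

Let $K$ be the standard normal distribution function. Let $\tilde F_{h,b}(y\mid x)$ be the intercept from a least squares regression of $K((y-Y_i)/h)$ on the vector $U_i$ of monomials of degree at most $q$ in $(X_i-x)/b$. The regression uses the observations with $|X_i-x|\le b$. For $s=2$ this is Hansen's smoothed local linear estimator, with a uniform window and untruncated weights.

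To guard against degenerate designs, set $\tilde F_{h,b}(y\mid x)=K(y)$ unless all eigenvalues of

$$\hat\Gamma_b=\frac1{nb^d}\sum_{i=1}^n1(|X_i-x|\le b)U_iU_i'$$

lie in $[c_0,1/c_0]$. The constant $c_0=c_0(s,d,g_0,g_1)$ is chosen so that the eigenvalues of $E\hat\Gamma_b$ lie in $[2c_0,1/(2c_0)]$ for all $x$ and all $b\le1$.

Let $h_l=2^{-l}$, and let $l_n$ be the largest $l$ with $nh_l^d\ge1$. The *telescoped estimator* is

$$\bar F=\tilde F_{h_0,b_0}+\sum_{l=1}^{l_n}\big(\tilde F_{h_l,b_l}-\tilde F_{h_{l-1},b_l}\big),\qquad b_l=h_l(nh_l^d)^{-1/(2s+d)}.\tag{2}$$

Combining resolutions in this way is the idea behind the sparse grids of Smolyak (1963).

**Theorem 3** *Let $\gamma_0=2s/(2s+1)$ if $d=1$, and $\gamma_0=1/d$ if $d\ge2$. Uniformly in $x\in\mathcal X$,*

$$\inf_{\hat F}\sup_\pi R_x(\hat F,\pi)\asymp\sup_\pi R_x(\bar F,\pi)\asymp n^{-\gamma_0},$$

*where the infimum is over all estimators.*

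The reason for the improvement is simple. A feature of width $h$ in $y$ is displaced when $x$ moves by $h$, so fine features need a narrow window. A narrow window is affordable, because these features carry variance only of order $h$. A single bandwidth $b$ cannot serve both the fine and the coarse features.

With $d=1$ and $s=2$, telescoping improves the worst-case rate of the smoothed local linear estimator from at best $n^{-1/2}$ to $n^{-4/5}$. To obtain a proper CDF, project $\bar F(\cdot\mid x)$ in $L^2$ on the distribution functions supported in $[-L,L]$. This cannot increase the error.

## 4 The Minimax Rate

For $d\ge2$, the averaged MISE can be made much smaller than Theorem 3 suggests. For a probability $\rho$ on $\mathcal M$ let

$$S_n(\rho)=\frac1n\sum_{i=1}^n\int_{-\infty}^\infty\big(F_\rho(y\mid X_i)-1(Y_i\le y)\big)^2dy.\tag{3}$$

This is the continuous ranked probability score (Gneiting and Raftery, 2007). The *minimum score estimator* is $F^*=F_{\hat\rho}$, where $\hat\rho$ minimizes $S_n$ to within $1/n$. Since $S_n$ is weakly continuous, $\hat\rho$ can be chosen measurably from a countable dense set.

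**Theorem 4** *If $d\ne2s$, then*

$$\inf_{\hat F}\sup_\pi R(\hat F,\pi)\asymp\sup_\pi R(F^*,\pi)\asymp n^{-\gamma},$$

*where the infimum is over all estimators. If $d=2s$, both quantities are $\gtrsim n^{-1/2}$ and $\lesssim n^{-1/2}\log n$.*

The exponent is $\gamma_2$ when $d\ge2s$. It is $\gamma_3$ when $2s(d-1)+d^2/s>d(d+2)$, and $\gamma_1$ otherwise. With one regressor, the whole conditional distribution can therefore be estimated at the rate of the conditional mean.

With two or more regressors this fails for large $s$. As $s\to\infty$, $\gamma$ tends to $(d+2)/(2d+1)<1$, so no amount of smoothness brings the rate near $1/n$. The lower bounds for $\gamma_1$ and $\gamma_3$ use uniformly bounded conditional densities, so they are not caused by atoms.

The estimator $F^*$ smooths implicitly. Identity (7) below writes the score (3) as an integral, over all bandwidths $h$, of squared errors for the kernel-smoothed response. The proof chooses a different $b$ for each $h$. It also applies this window along the *unobserved* function $m_i$ of each observation. What the window misses is confined to places where two response functions cross steeply, and smooth functions cannot do so often.

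**Table 1: Exponents of the Worst-Case MISE**

| $s$ | $d$ | Minimax, averaged | Minimax, fixed $x$ | Unsmoothed, averaged (at most) | Form (1) (at most) |
|---|---|---|---|---|---|
| 2 | 1 | 4/5 | 4/5 | 2/3 | 1/2 |
| 2 | 2 | 2/3 | 1/2 | 5/9 | 1/3 |
| 2 | 5 | 2/5 | 1/5 | 1/3 | 1/6 |
| 4 | 1 | 8/9 | 8/9 | 2/3 | 1/2 |
| 4 | 2 | 7/9 | 1/2 | 11/19 | 1/3 |
| 4 | 3 | 17/25 | 1/3 | 7/13 | 1/4 |

## 5 Data-Based Smoothness Selection

Split the sample in half. On the first half, compute the minimum score estimator over $\mathcal M(s',L')$ for each $s'=1+j/\log n$ with $1\le j\le\log^2n$, and each integer $1\le L'\le\log n$. Select the candidate with the smallest score (3) on the second half. This rule uses none of $s,L,g_0,g_1$.

**Corollary 1** *For every fixed $s>1$ and $L>0$, the selected estimator satisfies the upper bound of Theorem 4.*

## 6 Conclusion

When the data are generated by smooth response functions with arbitrary heterogeneity, sharing information across thresholds determines the rate at which the CDF can be estimated. At a fixed $x$, Hansen's construction attains the optimal rate once the regressor bandwidth is allowed to depend on the scale in the response.

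We have not closed the logarithmic gap at $d=2s$. We also give no efficient algorithm for $F^*$, which is defined by an infinite-dimensional convex program. The estimator (2), in contrast, needs only $O(\log n)$ local regressions. Dependent data and unbounded responses are not covered.

## 7 Appendix: Proofs

### 7.1 Preliminaries

Multiplying $Y$ by $c>0$ multiplies $L$ and the loss by $c$. It also preserves the classes of estimators in Theorems 1 and 2. We may thus take $L=1$ in the upper bound of Theorem 4, and any convenient fixed $L$ in the lower bounds.

Write $\nu_nf=n^{-1}\sum_if(X_i,m_i)-Ef(X,m)$. We use three standard facts.

**(A1)** For $0<\eta\le1$, $\mathcal M$ has a uniform $\eta$-net with log-cardinality $\lesssim\eta^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(A2)** Consider at most $e^H$ functions, $H\ge1$, with $|f|\le a_\infty$ and $Ef^2\le a_2^2$. The Bernstein and Hoeffding inequalities give (ibid., Section 2.2)

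$$E\max_f|\nu_nf|\lesssim\min\left\{a_2\sqrt{H/n}+a_\infty H/n,\ \ a_\infty\sqrt{H/n}\right\}.$$

**(A3)** Let models be indexed by $\omega\in\{0,1\}^M$, with targets in a Hilbert space. Suppose that the squared distance between two targets is at least $a$ times the Hamming distance. Suppose also that flipping one bit changes the law of one observation by $\lesssim1/n$ in squared Hellinger distance. Then the squared-error risk of any estimator, averaged over $\omega$, is $\gtrsim aM$. This is Assouad's lemma (Tsybakov, 2009, Theorem 2.12 and its proof).

### 7.2 The Upper Bound in Theorem 4

Let $p=s/(s-1)$ and $\beta=2d+1-d/s$. Fix an integer $k$ with $k>s$, $2k>p$ and $2k>\beta d$.

The first lemma bounds the set on which a smooth function is both small and rapidly varying. Its divided-difference step is the classical sublevel set estimate; see Carbery, Christ and Wright (1999).

**Lemma 1** *Let $v\in3\mathcal M$ and $0<h\le1$, and put*

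$$\Lambda(x)=\max_{1\le|\alpha|\le q}\big(|\partial^\alpha v(x)|/h\big)^{1/|\alpha|}.$$

*For fixed $A$ and all $\lambda>0$, the set $\{|v|\le Ah,\ \Lambda>\lambda\}$ has volume $\lesssim h(h\lambda)^{-p}$.*

**Proof.** The bound equals $(h\lambda^s)^{-1/(s-1)}$, so we may assume $h\lambda^s\ge1$. There is a finite set of directions whose $j$th directional derivatives span all partial derivatives of order $j$, for each $j\le q$. By Fubini's theorem it suffices to fix $1\le j\le q$, restrict $v$ to a segment, and bound the length of

$$\mathcal E=\{t:|v(t)|\le Ah,\ |v^{(j)}(t)|>\theta\},\qquad\theta=ch\lambda^j.$$

If $\mathcal E$ is nonempty then $\theta\lesssim1$. Cut the segment into $O(\theta^{-1/(s-j)})$ pieces, on each of which $v^{(j)}$ is within $\theta/4$ of a Taylor polynomial $P$. Within a piece, $\mathcal E\subset\{|P|>3\theta/4\}$. This set is a union of $O(1)$ intervals, on which $|v^{(j)}|>\theta/2$.

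Suppose that $\mathcal E$ meets one such interval in a set of length $a>0$. That set contains $j+1$ points at mutual distances at least $a/(2j)$. The divided difference of $v$ at these points is $O(h/a^j)$, and it equals $v^{(j)}(t)/j!$ for some $t$ in the interval. Hence $a\lesssim(h/\theta)^{1/j}\lesssim1/\lambda$. The length of $\mathcal E$ is therefore

$$\lesssim\lambda^{-1}(h\lambda^j)^{-1/(s-j)}=(h\lambda^s)^{-1/(s-j)}\le(h\lambda^s)^{-1/(s-1)}.\qquad\blacksquare$$

In Lemmas 2–4, $1/b$ is an integer and $b^s\le h\le1$. "Piecewise" refers to the partition of $\mathcal X$ into cubes of side $b$. The function $\kappa$ is supported in $[-3,3]$, and its derivatives of orders $0,\dots,k+1$ are bounded by a fixed constant. Set

$$u=\frac{b^s}h,\qquad\sigma^2=h\min\{(b/h)^p,(b/h)^{2k}\},\qquad\varepsilon(h,b)=\frac1{nb^d}+u^2+\frac{\sigma}{\sqrt{nh^{d/s}}}.\tag{4}$$

**Lemma 2** *For $v\in3\mathcal M$, the function $\kappa(v/h)$ is within $C(u+\sigma)$ in $L^2(\mathcal X)$ of a piecewise polynomial of degree less than $k$.*

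**Proof.** We construct an approximation whose error at each $x$ is

$$\lesssim u+1(|v(x)|\le Ah)\min\{1,b\Lambda(x)\}^k\tag{5}$$

for a constant $A\ge3$. If a cube has no point with both $|v|\le3h$ and $b\Lambda\le1$, the zero polynomial satisfies (5) there.

Otherwise, Taylor expansion at such a point gives $|v|\le Ah$ on the whole cube. Let $x_0$ minimize $\Lambda$ on the closed cube, so that $\Lambda_0=\Lambda(x_0)\le1/b$. Let $P$ be the Taylor polynomial of $v/h$ of degree $q$ at $x_0$. On the cube, $|v/h-P|\lesssim u$, and $|\partial^\alpha P|\lesssim\Lambda_0^{|\alpha|}$ for $|\alpha|\ge1$. By the chain rule, the $k$th derivatives of $\kappa(P)$ are $O(\Lambda_0^k)$. The Taylor polynomial of $\kappa(P)$ of degree $k-1$ thus approximates $\kappa(v/h)$ with error $\lesssim u+(b\Lambda_0)^k$. This gives (5).

Since $\Lambda\le3/h$, put $\lambda_*=\min(1/b,3/h)$. By Lemma 1 and $2k>p$, the squared $L^2$ norm of the last term in (5) is

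$$\lesssim\int_0^{\lambda_*}b^{2k}\lambda^{2k-1}h(h\lambda)^{-p}\,d\lambda\lesssim(b\lambda_*)^{2k}h(h\lambda_*)^{-p}\lesssim\sigma^2.\qquad\blacksquare$$

Let $\Pi$ be the orthogonal projection in $L^2(\mathcal X)$ on piecewise polynomials of degree at most $2k$. By scaling, $\Pi$ is bounded in the uniform norm, and its kernel satisfies $\int\Pi(x,x')^2dx'\lesssim b^{-d}$. Put $T_v=(I-\Pi)\kappa(v/h)$.

**Lemma 3** *Let $d<2s$, and let $\xi$ be either zero or the random function $m$. Then*

$$E\sup_{v\in2\mathcal M}|\nu_nT_{v-\xi}(X)|\lesssim\varepsilon(h,b).$$

**Proof.** Let $v_j$ be a closest point to $v$ in a $2^{-j}h$-net of $2\mathcal M$. Put $f_j=T_{v_j-\xi}(X)$ and $f_{-1}=0$. Then $T_{v-\xi}(X)=\sum_{j\ge0}(f_j-f_{j-1})$, with uniform convergence. Write $\eta=2^{-j}$. The $j$th link is bounded by $C\eta$. By (A1), it ranges over a class with log-cardinality $\lesssim(\eta h)^{-d/s}$.

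We claim that when $\eta\ge u$, the link has $L^2$ norm $\lesssim\eta\sigma+u$. Since $X$ is independent of $\xi$ and $g\le g_1$, it suffices to prove this in $L^2(\mathcal X)$ for fixed $\xi$. For $j=0$ it is Lemma 2. For $j\ge1$, write

$$\kappa\Big(\frac{v_j-\xi}h\Big)-\kappa\Big(\frac{v_{j-1}-\xi}h\Big)=aV,$$

where

$$a=\frac{v_j-v_{j-1}}h,\qquad V=\int_0^1\kappa'\Big(\frac{tv_j+(1-t)v_{j-1}-\xi}h\Big)dt.$$

The piecewise Taylor polynomial $a_0$ of $a$, of degree $q$, satisfies $|a-a_0|\lesssim u$. Hence $|a_0|\lesssim\eta$. Lemma 2, applied to $\kappa'$, gives a piecewise polynomial $V_0$ of degree less than $k$ with $\|V-V_0\|_2\lesssim u+\sigma$. Now $I-\Pi$ annihilates $a_0V_0$, and

$$\|aV-a_0V_0\|_2\le\|(a-a_0)V\|_2+\|a_0(V-V_0)\|_2\lesssim u+\eta\sigma.$$

This proves the claim.

Let $n_h=nh^{d/s}$. Use the first bound in (A2) for $\eta\ge u$ and the second for $\eta<u$. The expected supremum is at most a constant times

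$$\sum_{\eta\ge u}\left(\frac{(\eta\sigma+u)\eta^{-d/(2s)}}{\sqrt{n_h}}+\frac{\eta^{1-d/s}}{n_h}\right)+\sum_{\eta<u}\frac{\eta^{1-d/(2s)}}{\sqrt{n_h}}\lesssim\frac{\sigma+u^{1-d/(2s)}}{\sqrt{n_h}}+\frac{u^{-d/s}}{n_h}.$$

Since $n_hu^{d/s}=nb^d$ and $u/\sqrt{nb^d}\le u^2+1/(nb^d)$, the lemma follows. $\blacksquare$

Next, let $\Phi$ be a continuous map from $[-1,1]$ into a Hilbert space, with $\|\Phi\|\lesssim1$. Suppose that

$$\Big\langle\int\Phi\,d\mu,\int\Phi\,d\mu'\Big\rangle=\iint\kappa\Big(\frac{y-y'}h\Big)d\mu(y)\,d\mu'(y')$$

for all signed measures $\mu,\mu'$ of total mass zero. Define

$$G_\rho(x)=\int\Phi(m(x))\,d\rho(m),\qquad H_\rho=G_\rho-G_\pi,\qquad D(\rho)=\int\|H_\rho\|^2g,$$

$$\ell_\rho(x,m)=\|G_\rho(x)-\Phi(m(x))\|^2-\|G_\pi(x)-\Phi(m(x))\|^2.$$

Then $E\ell_\rho(X,m)=D(\rho)$.

**Lemma 4** *If $d<2s$, then $E\sup_\rho\{|\nu_n\ell_\rho|-D(\rho)/2\}\lesssim\varepsilon(h,b)$.*

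**Proof.** Holding $m$ fixed and letting $\Pi$ act on $x$, split $\ell_\rho=\Pi\ell_\rho+(I-\Pi)\ell_\rho$. The two parts are not observable, but each is a function of the iid pairs $(X_i,m_i)$.

For the first part, note that $\ell_\rho=\langle H_\rho,\,G_\rho+G_\pi-2\Phi(m)\rangle$. Define

$$Z_0(x')=\nu_n\Pi(X,x'),\qquad Z_1(x')=\nu_n\big[\Pi(X,x')\Phi(m(x'))\big].$$

These do not depend on $\rho$, and $E\int(Z_0^2+\|Z_1\|^2)\lesssim1/(nb^d)$. Since $g\ge g_0$,

$$|\nu_n\Pi\ell_\rho|=\left|\int\big\langle H_\rho,(G_\rho+G_\pi)Z_0-2Z_1\big\rangle\right|\le\frac{D(\rho)}2+C\int(Z_0^2+\|Z_1\|^2).$$

For the second part, let $\delta_m$ be the point mass at $m$. Then

$$\ell_\rho(x,m)=\iint\kappa\Big(\frac{m'(x)-m''(x)}h\Big)\,d(\rho-\pi)(m')\,d(\rho+\pi-2\delta_m)(m'').\tag{6}$$

Consequently

$$|\nu_n(I-\Pi)\ell_\rho|\le4\sup_{v\in2\mathcal M}|\nu_nT_v(X)|+4\sup_{v\in\mathcal M}|\nu_nT_{v-m}(X)|,$$

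and Lemma 3 applies. $\blacksquare$

**Proof of the upper bound for $d<2s$.** Take a smooth even function $\varphi\ge0$ supported in $[-1,1]$, and put $\kappa_0=\varphi*\varphi$. Normalize $\varphi$ so that $\int_0^\infty(\kappa_0(0)-\kappa_0(t))t^{-2}dt=1/2$. Let

$$\Phi_h(y)=h^{-1/2}\varphi((\cdot-y)/h)\in L^2(\mathbb R).$$

Then $\langle\Phi_h(y),\Phi_h(y')\rangle=\kappa_0((y-y')/h)$, and $\int_0^\infty(\kappa_0(0)-\kappa_0(z/h))\,dh=|z|/2$. Hence, for a signed measure $\mu$ on $[-1,1]$ of total mass zero,

$$\int\mu((-\infty,y])^2dy=-\frac12\iint|y-y'|\,d\mu\,d\mu=\int_0^\infty\Big\|\int\Phi_h\,d\mu\Big\|^2dh.\tag{7}$$

Let $\ell_\rho^h$ and $D_h$ correspond to $\Phi_h$, and put

$$\Delta(h)=E\sup_\rho\{|\nu_n\ell_\rho^h|-D_h(\rho)/2\}\ge0.$$

By (7), the loss of $F_\rho$ is $\int_0^\infty D_h(\rho)\,dh$, and

$$S_n(\rho)-S_n(\pi)=\int_0^\infty\big(D_h(\rho)+\nu_n\ell_\rho^h\big)dh.$$

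The left side is at most $1/n$ at $\rho=\hat\rho$. Therefore

$$R(F^*,\pi)\le\frac2n+2\int_0^\infty\Delta(h)\,dh.\tag{8}$$

Put $h_-=n^{-s/d}$ and $h_*=n^{-1/\beta}$, so that $h_-\le h_*\le1$. For $h\in[h_-,1]$ and $a\in\{p/2,k\}$, define $b'$ and $b''$ by

$$\frac1{n(b')^d}=\frac{(b')^{2s}}{h^2},\qquad\frac1{n(b'')^d}=\frac{h^{1/2}(b''/h)^a}{\sqrt{nh^{d/s}}}.$$

The solutions are

$$b'=h^{1/s}(nh^{d/s})^{-1/(2s+d)}\le h^{1/s},\qquad b''=h\,(h/h_*)^{-\beta/(2a+2d)}.$$

Take $b$ between $\min(b',b'')/2$ and $\min(b',b'')$, with $1/b$ an integer. By (4) and Lemma 4,

$$h\Delta(h)\lesssim h\,\varepsilon(h,b)\lesssim\frac h{n(b')^d}+\frac h{n(b'')^d}=n^{-\gamma_1}h^{\frac{2s-d}{2s+d}}+n^{-\gamma_3}(h/h_*)^{\tau_a},\tag{9}$$

where $\tau_a=1-d+\beta d/(2a+2d)$. Here we used $\gamma_3=1-(d-1)/\beta$.

The first term on the right of (9) has integral $\lesssim n^{-\gamma_1}$ against $dh/h$ on $(0,1]$. We bound the remaining contributions to (8) on four ranges.

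*The range $h<h_-$.* Here $\Delta(h)\lesssim1$, which contributes $O(n^{-\gamma_2})$.

*The range $h_-\le h\le h_*$.* Take $a=p/2$. If $\tau_a>0$, the second term in (9) contributes $O(n^{-\gamma_3})$. Otherwise it is largest at $h_-$, where $b''=h_-^{1/s}$ and the term equals $h_-$. It then contributes $O(n^{-\gamma_2}\log n)$. This is $O(n^{-\gamma_1})$ because $d<2s$.

*The range $h_*\le h\le1$.* Take $a=k$. If $d\ge2$, then $\tau_k<0$ and the contribution is $O(n^{-\gamma_3})$. If $d=1$, it is $O(n^{-1+1/(2k+2)})$, which is $O(n^{-\gamma_1})$. In both cases the right side of (9) is $O(n^{-\gamma})$ at $h=1$.

*The range $h>1$.* Apply Lemma 4 at bandwidth one to $\Phi=h(\Phi_h-\Phi_h(0))$. For $\kappa$ take $h^2(\kappa_0(z/h)-\kappa_0(0))$, multiplied by a smooth cutoff which equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Since $\kappa_0'(0)=0$, the required bounds on $\Phi$ and $\kappa$ hold uniformly in $h$. Thus $\Delta(h)\lesssim h^{-2}n^{-\gamma}$.

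Adding these bounds in (8) gives $R(F^*,\pi)\lesssim n^{-\gamma}$. $\blacksquare$

**Proof of the upper bound for $d\ge2s$.** By (7), the excess score of one observation has the form (6), with $-|z|/2$ in place of $\kappa(z/h)$. Hence

$$R(F^*,\pi)\lesssim\frac1n+\sum_{\xi\in\{0,m\}}E\sup_{v\in2\mathcal M}\big|\nu_n|v(X)-\xi(X)|\big|.$$

Chain over $2^{-j}$-nets for $j\le J$, where $2^J\asymp n^{s/d}$. By (A1) and the second bound in (A2), each expectation is

$$\lesssim2^{-J}+n^{-1/2}\sum_{j=0}^J2^{j(d/(2s)-1)}.$$

This is $O(n^{-s/d})$ if $d>2s$, and $O(n^{-1/2}\log n)$ if $d=2s$. $\blacksquare$

### 7.3 The Lower Bounds in Theorems 4 and 1

The main construction is a hypercube of localized ridge functions, in the spirit of the ridgelet lower bounds of Candès (2003). Periodic coefficients provide the orthogonality that we need. For an integer $N\ge1$, let $\mathcal B_{d'}=\{0,1/N,\dots,(N-1)/N\}^{d'}$.

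**Lemma 5** *Let $\Psi$ be bounded and compactly supported, with Fourier transform $\hat\Psi$ bounded away from zero on $[2\pi,4\pi]$. Let the real numbers $a_{B,j}$, for $B\in\mathcal B_{d'}$ and $j\in\mathbb Z$, have period $J$ in $j$. For any interval $I$ of length $J$ and any axis-parallel cube $S\subset\mathbb R^{d'}$ of side $N$,*

$$\int_S\int_I\Big(\sum_B\sum_{j\in\mathbb Z}a_{B,j}\Psi(z-B\cdot z'-j)\Big)^2dz\,dz'\gtrsim N^{d'}\sum_B\sum_{j=1}^Ja_{B,j}^2.$$

*The case $d'=0$ is allowed.*

**Proof.** The inner sum has period $J$ in $z$. Its Fourier coefficient at $t=2\pi l/J$ is

$$J^{-1}\hat\Psi(t)\sum_B\hat a_B(l)e^{-itB\cdot z'},\qquad\hat a_B(l)=\sum_{j=1}^Ja_{B,j}e^{-itj}.$$

Apply Parseval's identity and keep only $J\le l<2J$. For each such $l$, the functions $e^{-itB\cdot z'}$ are orthogonal on a subcube of $S$ of side $NJ/l\in(N/2,N]$. The integral is therefore

$$\gtrsim N^{d'}J^{-1}\sum_B\sum_{l=J}^{2J-1}|\hat a_B(l)|^2=N^{d'}\sum_B\sum_{j=1}^Ja_{B,j}^2.\qquad\blacksquare$$

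Let $\delta$ be small, with $1/\delta$ an integer, and put $N=\lfloor\delta^{1/s-1}/2\rfloor$. Take $\asymp(N\delta)^{-d}$ disjoint cubes $Q\subset\mathcal X$ of side $2N\delta\asymp\delta^{1/s}$. Let $\chi_Q$ be rescaled copies of one smooth function with values in $[0,1]$. Each is supported in $Q$ and equals one on the concentric cube $Q^\circ$ of side $N\delta$. For any bits $\omega_Q$, the function $\delta\sum_Q\omega_Q\chi_Q$ lies in $\mathcal M(s,C)$.

Below, $a$ and $M$ are as in (A3), and $\mathcal H^2$ is the squared Hellinger distance caused by flipping one bit.

**Proof of the lower bound in Theorem 4.**

*The exponents $\gamma_1$ and $\gamma_2$.* Let $m=W+\delta\sum_Q\omega_Q\chi_Q$, so that $M\asymp\delta^{-d/s}$. First let the density of $W$ be the square of a smooth compactly supported function. Then $\mathcal H^2\lesssim\delta^{2+d/s}\asymp a$. Taking $\delta^{2+d/s}\asymp1/n$ gives $aM\asymp n^{-\gamma_1}$.

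Next let $W=0$. Then $\mathcal H^2\lesssim\delta^{d/s}$ and $a\asymp\delta^{1+d/s}$. Taking $\delta^{d/s}\asymp1/n$ gives $aM\asymp n^{-\gamma_2}$.

*The exponent $\gamma_3$.* Fix a finite set of slopes $\mathcal B\subset[0,1]^d$, and bits $\omega_{Q,B,j}$ with period $J$ in $j$. With probability $1/2$, let $m$ be a constant drawn uniformly from $[-2d-3,2d+3]$. Otherwise let

$$m(x)=B\cdot x+\delta\Big(j+W+\frac14\sum_Q\omega_{Q,B,j}\chi_Q(x)\Big).\tag{10}$$

Here $W$ is uniform on $[0,1/4]$. Independently, $(B,j)$ is uniform on the $N_0\asymp|\mathcal B|/\delta$ pairs with $B\in\mathcal B$ and $|j|\delta\le d+2$.

All these functions lie in $\mathcal M(s,C)$. For each $B$ and $x$, distinct $j$ give disjoint ranges in (10). The conditional density of $Y$ is thus bounded above and away from zero on its support $[-2d-3,2d+3]$. In particular, $F(y\mid x)$ is bounded away from $0$ and $1$ for $y\in[0,1]$.

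Let $F_W$ be the distribution function of $W$, and put $\Psi(z)=F_W(z-1/4)-F_W(z)$. This function is supported in $[0,1/2]$. Its transform has modulus $\frac14(\sin(t/8)/(t/8))^2$, so Lemma 5 applies. For $x\in Q^\circ$ and $y\in[0,1]$,

$$F_\omega(y\mid x)-F_{\omega'}(y\mid x)=\frac1{2N_0}\sum_{B\in\mathcal B}\sum_{j\in\mathbb Z}(\omega_{Q,B,j}-\omega'_{Q,B,j})\,\Psi\Big(\frac{y-B\cdot x}\delta-j\Big),\tag{11}$$

because the terms with $|j|\delta>d+2$ vanish.

Now take $\mathcal B=\mathcal B_d$ and $J=1/\delta$. Then $N_0\asymp N^d/\delta$ and $M\asymp\delta^{-d-1}$. Apply Lemma 5 to (11) on each $Q^\circ$, with $z=y/\delta$ and $z'=x/\delta$. This gives

$$a\asymp\delta^{d+1}N^d/N_0^2\asymp\delta^{d+3}N^{-d}.$$

Each bit is used by $O(1)$ values of $j$. Flipping it changes the conditional density by $O(1/(N_0\delta))$ on a set of $(x,y)$ of volume $O(\delta(N\delta)^d)$. Hence $\mathcal H^2\lesssim\delta^{d+1}N^{-d}\asymp\delta^\beta$. With $\delta\asymp n^{-1/\beta}$, (A3) gives the lower bound

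$$aM\asymp\delta^2N^{-d}\asymp\delta^{d+2-d/s}\asymp n^{-\gamma_3}.\qquad\blacksquare$$

**Proof of Theorem 1.** For each fixed $y$ we apply (A3) to the binary data, with target $F(y\mid\cdot)\in L^2(g)$. Since (A3) bounds the risk averaged over $\omega$, the bounds can then be integrated over $y$.

*The exponent $\gamma_4$.* Use the mixture above with $\mathcal B=\{1\}\times\mathcal B_{d-1}$ and $J=N$. Then $N_0\asymp N^{d-1}/\delta$ and $M\asymp\delta^{-d}$. Fix $y\in[0,1]$, and apply Lemma 5 to (11) with $z=(y-x_1)/\delta$ and $z'=(x_2,\dots,x_d)/\delta$. This gives

$$a\asymp\delta^dN^{d-1}/N_0^2\asymp\delta^{2d+1-(d-1)/s}.$$

Flipping a bit changes $F(y\mid x)$ by at most $1/N_0$, on a set of $x$ of volume $O(\delta(N\delta)^{d-1})$. Thus $\mathcal H^2\lesssim a$. Taking $a\asymp1/n$ gives $aM\asymp n^{-\gamma_4}$.

*The exponent $\gamma_5$.* We may assume $d\ge2$, since $\gamma_5>\gamma_4$ when $d=1$. We use boundary fragments, as in Korostelev and Tsybakov (1993). Let

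$$m(x)=x_1+\delta\sum_Q\omega_Q\chi_Q(x_2,\dots,x_d)$$

be nonrandom, with the cubes now in $[0,1]^{d-1}$. For $y\in[1/2,1]$, flipping a bit changes $F(y\mid x)$ by one on a set of volume $\asymp\delta^{1+(d-1)/s}$. Thus $\mathcal H^2\lesssim a\asymp\delta^{1+(d-1)/s}$ and $M\asymp\delta^{-(d-1)/s}$. Taking $a\asymp1/n$ gives $aM\asymp\delta\asymp n^{-\gamma_5}$.

*Comparison of exponents.* Clearly $\gamma_5<\gamma_2$. Cross-multiplication shows that $\gamma_4<\gamma_3$ is equivalent to $2d+1>(2d-1)/s$, which holds. Likewise, $\gamma_4<\gamma_1$ is equivalent to $(s-1)(2s-d+1)>0$. If this fails, then $d>2s$ and $\gamma_5<\gamma_2<\gamma_1$.

*Part (b).* Let $G_0$ be a smooth distribution function whose density is positive exactly on $(-2,2)$. Let $\chi\ne0$ be smooth and supported in $(0,1)$. Put

$$G_\omega(z)=G_0(z)+c\delta^r\sum_j\omega_j\chi(z/\delta-j),$$

using the bumps which lie in $[-1,1]$. For small $c$, these are distribution functions with bounded Hölder norm of order $r$. We have $F(y\mid x)=G_\omega(y-x)$.

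For $y\in[0,1]$, there are $M\asymp1/\delta$ bumps inside $[y-1,y]$. Conditional on the other bits, $\mathcal H^2\lesssim a\asymp\delta^{2r+1}$. Taking $a\asymp1/n$ gives $aM\asymp n^{-2r/(2r+1)}$. $\blacksquare$

### 7.4 Proof of Theorem 2

Fix $x$ and condition on the regressors. We may assume $\sum_iw_i=1$, since otherwise the loss is infinite. Let $V=\sum_iw_i^2$ and $\zeta(t)=\int e^{ity}dG(y)$, so that $|\zeta|\lesssim1$. By Plancherel's theorem, the loss at $x$, when finite, equals

$$\frac1{2\pi}\int\Big|\zeta(t)\sum_iw_ie^{itY_i}-Ee^{itm(x)}\Big|^2\frac{dt}{t^2}.$$

First let $m\equiv\pm1$ with equal probabilities. The conditional risk is

$$\gtrsim\int_{1/2}^1\big(|\zeta-1|^2\cos^2t+V|\zeta|^2\sin^2t\big)dt\gtrsim\min(1,V).\tag{12}$$

Next let $m(x')=B\cdot x'$ be nonrandom. Average the risk over a prior for $B$ with a smooth compactly supported density and characteristic function $\phi$. Put $T=n^{1/(d+1)}$. By Jensen's inequality, the averaged conditional risk is

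$$\gtrsim\int_T^{2T}\Big|\zeta(t)\sum_iw_i\phi(t(X_i-x))-1\Big|^2\frac{dt}{t^2}.\tag{13}$$

For $t\ge T$, the Cauchy-Schwarz inequality bounds the sum in (13) by $C\sqrt{VS}$, where

$$S=\sum_i(1+T|X_i-x|)^{-2d},\qquad ES\lesssim nT^{-d}=T.$$

With probability at least $1/2$ we have $S\lesssim T$. On that event, either $V\ge c/T$ and (12) is $\gtrsim1/T$, or, for $c$ small enough, the modulus in (13) is at least $1/2$ and (13) is $\gtrsim1/T$.

The sum of the two risks is therefore $\gtrsim1/T$, uniformly in $x$. Neither family of models depends on $x$, so the bound may also be integrated over $x$. $\blacksquare$

### 7.5 Proof of Theorem 3

*Upper bound.* Let $w_i(b)$ be the local polynomial weights, set to zero when the eigenvalue condition on $\hat\Gamma_b$ fails. By Chebyshev's inequality, it fails with probability $\lesssim1/(nb^d)$. When it holds, the weights reproduce polynomials of degree $q$, and

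$$\sum_iw_i^2=(\hat\Gamma_b^{-1})_{11}/(nb^d)\lesssim1/(nb^d).$$

In that case $O(nb^d)$ weights are nonzero, so $\sum_i|w_i|\lesssim1$.

Define elements of $L^2(\mathbb R)$ by

$$\psi_0(z)=K(\cdot-z)-K,\qquad\psi_l(z)=K\Big(\frac{\cdot-z}{h_l}\Big)-K\Big(\frac{\cdot-z}{h_{l-1}}\Big),$$

and let $\bar\psi_l(x)=E\psi_l(m(x))$. Then

$$\bar F=K+\sum_{l=0}^{l_n}\sum_iw_i(b_l)\psi_l(Y_i).$$

Its population counterpart is $K+\sum_l\bar\psi_l(x)=EK((\cdot-m(x))/h_{l_n})$. This has squared distance $\lesssim h_{l_n}\asymp n^{-1/d}$ from $F_\pi(\cdot\mid x)$.

Fix $l$, and write $h=h_l$ and $b=b_l\le h$. By scaling, $\|\psi_l^{(j)}(z)\|\lesssim h^{1/2-j}$ for $|z|\le L$ and $0\le j\le q+1$. For $|x'-x|\le b$, Taylor's formula gives

$$\psi_l(m(x'))=\sum_{j=0}^q\frac{\psi_l^{(j)}(m(x))}{j!}\big(m(x')-m(x)\big)^j+O\big(h^{1/2}(b/h)^{q+1}\big).$$

Each power $(m-m(x))^j$ lies in $\mathcal M(s,C)$. On the window it is therefore within $Cb^s$ of its Taylor polynomial of degree $q$. Taking expectations, $\bar\psi_l$ is within $Ch^{1/2}(b/h)^s$ of an $L^2$-valued polynomial of degree $q$.

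Adding the squared bias, the variance and the contribution of the failure event,

$$E\Big\|\sum_iw_i(b)\psi_l(Y_i)-\bar\psi_l(x)\Big\|^2\lesssim h\Big((b/h)^{2s}+\frac1{nb^d}\Big)\asymp n^{-\gamma_1}h^{1-d\gamma_1}.$$

The exponent $1-d\gamma_1$ is positive for $d=1$. It is negative for $d\ge2$, because $s>1$. The square roots of these bounds thus form a geometric series in $l$. By Minkowski's inequality, the total mean squared error is $\lesssim n^{-\gamma_1}$ for $d=1$, and $\lesssim n^{-1/d}$ for $d\ge2$.

*Lower bound.* We use (A3) with $M=1$. The construction for $\gamma_1$ in Section 7.3, with one bump centered at $x$, has $\mathcal H^2\lesssim\delta^{2+d/s}$ and $a\asymp\delta^2$. This gives $n^{-\gamma_1}$.

For the bound $n^{-1/d}$, let $m(x')=\delta W+B\cdot(x'-x)$, with $W$ and $B$ independent. Let $B$ have a smooth, rotation invariant, compactly supported density. Let $W$ have one of two distinct laws on $[0,1]$ whose moments agree up to order $d$. The two CDFs at $x$ have squared distance $a\asymp\delta$.

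At Euclidean distance $t$ from $x$, the response is distributed as $\delta W+tB_1$. Taylor expansion of the density of $tB_1$ shows that the two conditional densities differ in $L^1$ by $\lesssim\min\{1,(\delta/t)^{d+1}\}$. Hence

$$\mathcal H^2\lesssim\int_0^\infty\min\{1,(\delta/t)^{d+1}\}\,t^{d-1}dt\lesssim\delta^d.$$

Taking $\delta\asymp n^{-1/d}$ completes the proof. $\blacksquare$

### 7.6 Proof of Corollary 1

Condition on the first half of the sample. For large $n$, the truth and all candidates are supported in $[-\log n,\log n]$. The excess score $\ell$ of a candidate therefore satisfies $|\ell|\lesssim\log n$ and $E\ell^2\lesssim(\log n)E\ell$, and $E\ell$ is its loss. Bernstein's inequality and a union bound give, on the second half,

$$E\max\big(|\nu_n\ell|-E\ell/2\big)_+\lesssim(\log n)^2/n,$$

where the maximum is over the candidates. The risk of the selected estimator is thus at most three times that of any fixed candidate, plus $O((\log n)^2/n)$. The last term is negligible because $\gamma<1$.

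Take the candidate with $L'=\lceil L\rceil$ and $s-1/\log n<s'\le s$. For large $n$ we have $\lceil s'\rceil=\lceil s\rceil$, and so $\mathcal M(s,L)\subset\mathcal M(s',L')$. The constants in (A1) remain bounded as $s'\uparrow s$, as do those in Lemmas 1–4 when $d<2s$.

Replacing $s$ by $s'$ changes the exponents in (9), and in the chaining sum for $d\ge2s$, by $O(1/\log n)$. The quantities raised to these exponents lie between fixed powers of $n$, so the bounds change only by bounded factors. This candidate therefore satisfies the upper bound of Theorem 4. $\blacksquare$
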